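# A short proof of parallel gradient estimation for commuting-block circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameter-shift rule spends separate circuits on each parameter of a quantum model. Bowles, Wierichs and Park showed that much of this cost can be avoided: the gradient of an $N$-qubit circuit made of $B$ suitably related blocks of commuting gates can be estimated from $2B-1$ circuits on $N+1$ qubits. We prove this theorem in a few lines, for arbitrary Hermitian generators and without the auxiliary qubit. The derivative observables fall into $2B-1$ families, and the members of each family commute because they share a left factor. A second short argument, based on a known reversal of the parameter-shift rule, gives explicit circuits and needs no relation between different blocks.

## 1 Introduction

Training a parameterised quantum circuit usually means estimating its gradient many times, so the number of circuits per gradient limits the size of a trainable model. For general circuits acting on single copies of an unknown state, this cost cannot be brought down to that of classical backpropagation [2]. It is therefore useful to know which structures allow many derivatives to be read from the same shots, and why.

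Bowles, Wierichs and Park [1] found such a structure. For one block of commuting gates, each commuting or anticommuting with the observable at the level of generators, a single circuit gives the whole gradient [1, Thm. 1]. Their general result covers $B$ blocks, using $2B-1$ circuits and one auxiliary qubit [1, Thm. 3]. Its proof [1, App. B] needs a different method from the one-block case. A derivative is written as a matrix element between two different evolutions. This is corrected by a phase, polarised into two expectation values and realised by a linear combination of unitaries. Finally, the resulting observables are checked to commute.

Here we show that none of this construction is needed. A one-line lemma (Sec. 2) shows that the derivative observables already commute in the required groups. It proves the one-block theorem and its higher order extension (Sec. 3) as well as the general theorem (Sec. 4), all on $N$ qubits. Theorems 1–3 are numbered as in [1]. The proof in [1] also gives something that its statement does not record, namely efficient circuits in the Pauli case. In Sec. 5 we recover this by a second, independent proof.

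Two earlier works are close to ours. For Pauli circuits, Chinzei et al. [3] define simultaneous measurability through commutation of the derivative observables. They use the circuits of [1] for their commuting-block ansatz and display its commutation pattern numerically. We take the same viewpoint in Sec. 4, where our contribution is the direct derivation for general operators. Section 5 rests on the reversed direct Hadamard test of Li et al. [4], in which a Pauli term of the observable becomes a gate and the generator is measured. That test builds on the replacement of Hadamard tests by direct measurements [5], and a reversed shift also appears in [6, App. J]. The idea of applying a phase generated by the cost and then uncomputing was used in [7]. What we add in Sec. 5 is a polar decomposition that handles every observable allowed in [1] without a Pauli expansion, and a cancellation that gives the count $2B-1$.

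## 2 Parallel estimation in parameterised quantum circuits

We consider $N$-qubit circuits with cost

$$
C(\boldsymbol\theta)=\langle0|V^\dagger U_1^\dagger\cdots U_B^\dagger\,\mathcal H\,U_B\cdots U_1V|0\rangle,
\qquad
U_b=\prod_j e^{-i\theta^b_jG^b_j}.
$$

Here $V$ is any unitary, and the observable $\mathcal H$ and generators $G^b_j$ are Hermitian. We assume nothing about their spectra.

**Definition** ([1]). The circuit is a *commuting-block circuit* if the following hold.

- **(C1)** Generators in the same block commute.
- **(C2)** Each generator commutes or anticommutes with $\mathcal H$.
- **(C3)** For distinct blocks $b,c$ there is a sign $\epsilon_{bc}=\pm1$ such that $G^b_jG^c_k=\epsilon_{bc}G^c_kG^b_j$ for all $j,k$.

If $B=1$, it is a *commuting-generator circuit*.

When working with a fixed block $b$, we write $G_j=G^b_j$ and $\partial_j=\partial/\partial\theta^b_j$, and set

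$$
|\psi\rangle=U_b\cdots U_1V|0\rangle,\qquad
W=U_B\cdots U_{b+1},\qquad
A=W^\dagger\mathcal HW,
$$

with $W=\mathbb I$ for $b=B$. Then $C=\langle\psi|A|\psi\rangle$. By (C1) we have $\partial_j|\psi\rangle=-iG_j|\psi\rangle$, so

$$
\partial_jC=\langle\psi|\Gamma_j|\psi\rangle,\qquad \Gamma_j=i[G_j,A]. \tag{1}
$$

The *derivative observable* $\Gamma_j$ is Hermitian, and $\|\Gamma_j\|\le2\|G_j\|\|\mathcal H\|$.

As in [1], commuting observables $O_j$ are measured with a single circuit, which prepares the state and measures it in a joint eigenbasis. Each shot assigns to each $O_j$ an eigenvalue, with mean $\langle O_j\rangle$ and modulus at most $\|O_j\|$. The average over $M$ shots is thus unbiased, with variance at most $\|O_j\|^2/M$. It remains to sort the $\Gamma_j$ into few commuting families, and for this we use the following elementary fact.

**Lemma.** *Let $F_1,\dots,F_m$ be commuting Hermitian operators, and let $K$ be an operator such that every $KF_j$ is Hermitian. Then the operators $KF_j$ commute.*

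*Proof*—The product $(KF_j)(KF_k)=(KF_j)(KF_k)^\dagger=KF_jF_kK^\dagger$ is symmetric in $j$ and $k$. $\blacksquare$

## 3 Commuting-generator circuits

We begin with one block, where $A=\mathcal H$.

**Theorem 1.** *For a commuting-generator circuit on $N$ qubits, one circuit on $N$ qubits gives an unbiased estimate of $\nabla C$. With $M$ shots, component $j$ has variance at most $4\|G_j\|^2\|\mathcal H\|^2/M$.*

*Proof*—By (C2), each $\Gamma_j$ equals $0$ or $-2i\mathcal HG_j$. These operators commute by the Lemma with $K=-2i\mathcal H$. $\blacksquare$

### 3.1 Higher order derivatives

The Lemma also gives Theorem 2 and Corollary 2 of [1] together.

**Theorem 2.** *For a commuting-generator circuit on $N$ qubits, one circuit on $N$ qubits gives unbiased estimates of all partial derivatives of odd order, and another gives all those of even order. With $M$ shots, the estimate of $\partial_{j_1}\cdots\partial_{j_t}C$ has variance at most $4^t\|\mathcal H\|^2\prod_\ell\|G_{j_\ell}\|^2/M$.*

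*Proof*—If $G_j$ commutes with $\mathcal H$, then $C$ does not depend on $\theta_j$. We may therefore differentiate only along generators that anticommute with $\mathcal H$. For a fixed observable $O$ that anticommutes with $G_j$, differentiating $\langle\psi|O|\psi\rangle$ replaces $O$ by the Hermitian operator $i[G_j,O]=-2iOG_j$. By induction, $\partial_{j_1}\cdots\partial_{j_t}C$ is the expectation of the Hermitian operator

$$
(-2i)^t\,\mathcal H\,G_{j_1}\cdots G_{j_t}.
$$

Apply the Lemma with $K=\mathcal H$ for all even $t$ and with $K=i\mathcal H$ for all odd $t$. In both cases the right factors are real multiples of products of generators, so they are Hermitian and commute. $\blacksquare$

## 4 Commuting-block circuits

For several blocks, only the choice of $K$ changes.

**Theorem 3.** *For a commuting-block circuit with $B$ blocks on $N$ qubits, $2B-1$ circuits on $N$ qubits give an unbiased estimate of $\nabla C$. With $M$ shots per circuit, the estimate of $\partial C/\partial\theta^b_j$ has variance at most $4\|G^b_j\|^2\|\mathcal H\|^2/M$.*

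*Proof*—Fix a block $b$ and a sign $s=\pm1$, and consider the generators of this block with $G_j\mathcal H=s\mathcal HG_j$. By (C2), these $2B$ families cover all generators.

By (C3), moving $G_j$ past a gate of a later block $c$, or past its inverse, multiplies the angle of that gate by $\epsilon_{bc}$. Let $\tilde W$ be $W$ with its angles changed in this way; it does not depend on $j$. Moving $G_j$ through the whole of $A=W^\dagger\mathcal HW$ gives $G_jA=s\tilde W^\dagger\mathcal H\tilde WG_j$. Hence

$$
\Gamma_j=KG_j,\qquad K=i\big(s\,\tilde W^\dagger\mathcal H\tilde W-W^\dagger\mathcal HW\big). \tag{2}
$$

By the Lemma, the $\Gamma_j$ of the family commute, so one circuit estimates all of them with the stated variance. The family with $b=B$ and $s=+1$ has $K=0$ and needs no circuit. $\blacksquare$

The unitary $\tilde W$ is taken from [1]. There, $G_j$ is moved only as far as $\mathcal H$, which leaves $\tilde W^\dagger G_j\mathcal HW$. The auxiliary qubit is introduced to interfere the two different evolutions in this expression. Moving $G_j$ to the far side exposes the common factor instead.

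Each of our circuits uses $V$ once, at the start, and neither the remaining gates nor the post-processing depend on $V$. As in [1], the result therefore applies to single copies of an unknown input state.

## 5 Explicit constructions of gradient circuits

Theorem 3 contains the full statement of [1, Thm. 3], which places no bound on the depth. However, the measurement basis in our proof depends on the angles in $W$, and we do not claim that it is easy to reach. The circuits of [1] use only gates of the model, controlled versions of these, and unitaries independent of $\boldsymbol\theta$. We now give a short proof that keeps this feature. It uses neither the Lemma nor (C3), and needs no controlled gates.

Write $\mathcal H=S|\mathcal H|=|\mathcal H|S$, where $|\mathcal H|=\sqrt{\mathcal H^2}$ and $S=\operatorname{sign}(\mathcal H)$, with $\operatorname{sign}(0)=1$. Then $S$ is Hermitian and $S^2=\mathbb I$. For block $b$, define

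$$
|\psi_\pm\rangle=W^\dagger e^{\pm i\pi S/4}\,W|\psi\rangle,\qquad F_j=G_j|\mathcal H|.
$$

To prepare $|\psi_\pm\rangle$, one runs the model, applies one fixed unitary and undoes the blocks after $b$. We write $\langle\,\cdot\,\rangle_\pm$ for expectations in these states.

**Theorem 4.** *Assume only (C1) and (C2). The operators $F_j$ of a block are commuting observables, and*

$$
\partial_jC=\langle F_j\rangle_+-\langle F_j\rangle_-. \tag{3}
$$

*In the last block, $\partial_jC$ equals $0$ if $G_j$ commutes with $\mathcal H$, and $2\langle F_j\rangle_+$ otherwise. The conclusion of Theorem 3 therefore holds with these circuits.*

*Proof*—By (C2), every generator of every block commutes with $\mathcal H^2$, and hence with $|\mathcal H|$. With (C1), this shows that the $F_j$ are Hermitian and commute. It also shows that $A=R|\mathcal H|=|\mathcal H|R$ for $R=W^\dagger SW$, so that $\Gamma_j=i[F_j,R]$. Since $|\psi_\pm\rangle=(\mathbb I\pm iR)|\psi\rangle/\sqrt2$, expanding and using (1) gives

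$$
2\langle F_j\rangle_\pm=\langle\psi|(F_j+RF_jR)|\psi\rangle\pm\partial_jC. \tag{4}
$$

Subtracting the two equations proves (3).

In the last block $A=\mathcal H$ and $R=S$. If $G_j$ commutes with $\mathcal H$, then $\Gamma_j=0$. Otherwise $RF_jR=SG_j\mathcal H=-S\mathcal HG_j=-F_j$, and the first term on the right of (4) vanishes.

We thus use two circuits for each block $b<B$ and one for the last. Since $\|F_j\|\le\|G_j\|\|\mathcal H\|$, the variance is at most $2\|G_j\|^2\|\mathcal H\|^2/M$ for $b<B$ and at most $4\|G_j\|^2\|\mathcal H\|^2/M$ for $b=B$. $\blacksquare$

If the auxiliary qubit of [1] is available, $B$ circuits suffice. Prepare it in $|+\rangle$, replace $e^{\pm i\pi S/4}$ by $e^{i\pi Z\otimes S/4}$, and measure the commuting observables $2Z\otimes F_j$. Their means are given by (3), and the variance bound of Theorem 3 still holds.

### 5.1 Pauli generators

Suppose that $\mathcal H$ and all generators are Pauli products. Then $S=\mathcal H$ and $F_j=G_j$. The rotations $e^{\pm i\pi\mathcal H/4}$ are Clifford unitaries, and the commuting generators of a block can be diagonalised by a Clifford unitary. Each gradient circuit therefore has at most twice the gates of the model, plus two fixed Clifford unitaries. For $B=1$ these merge into one, which is the fact behind the depth bound in [1, Cor. 1].

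For example, the $X$-generator ansatz of [1] has $G_j\in\{\mathbb I,X\}^{\otimes N}$, with $\mathcal H$ a product of $Z$ operators on $m$ qubits. One appends $e^{i\pi\mathcal H/4}$, which takes $2(m-1)$ CNOT gates and one single-qubit rotation, and measures every qubit in the $X$ basis. This replaces the gate-by-gate verification of the gradient circuit in [1, App. D].

## 6 Discussion

For one block, the original proof is already brief and our gain is small. The main simplification is in the general theorem. Its proof now consists of the factorisation (2) and a one-line lemma, and is shorter than the proof of the one-block case in [1]. It also gives each hypothesis a clear role: (C2) and (C3) produce a common left factor, and (C1) makes the right factors commute.

The two proofs give different information. Section 4 shows that the derivative observables themselves commute, so that they can be measured sharply on one copy of the state. Section 5 reproduces only their means, but does so with explicit circuits and without (C3). For operators other than Pauli products, neither [1] nor this work bounds the cost of the fixed unitaries involved.

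Dropping (C3) does not conflict with the trade-off between measurement efficiency and expressivity in [3]. That trade-off counts commuting families of derivative observables, and Theorem 4 does not assert that the $\Gamma_j$ commute. Nor does it conflict with the lower bound of [2], since the number of circuits still grows with $B$.

## 7 Outlook

The Lemma applies whenever commuting generators obey a common relation $G_jA=A'G_j$ with the evolved observable. Commuting-block circuits are one source of such relations, and it would be useful to find others. It would also be interesting to know when the joint eigenbasis of Sec. 4 can be reached efficiently.
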